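# Context-Aware Proactive Caching without Exploration: When the Crowd Explores for the Cache

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware caching algorithms learn content popularity by partitioning the users' contexts into cells and forcing the exploration of rarely cached files. In this paper, we ask whether forced exploration is needed when many users share each caching decision. We analyze the greedy rule that obtains one observation per file and cell and afterwards only exploits. We assume independent contexts with a density bounded above and below, Hölder-continuous expected demands, and demand variances bounded away from zero. For a fixed library and under a non-degeneracy condition, the greedy rule attains the minimax regret up to logarithmic factors, for crowd sizes between a power of $\log T$ and an explicit power of the horizon $T$. The exploration is supplied by the estimation errors of the cells, which each new crowd resamples. A restriction on the crowd size is necessary: the regret can be linear for every fixed crowd size, and also when users outnumber cells by a polylogarithmic factor.

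## I. Introduction

A wireless cache can store only a few files, and it observes the demand only for the files that it stores. Müller, Atan, van der Schaar and Klein [1] proposed the algorithm m-CAC for learning what to store from the contexts of the connected users. It splits the context space into cells and keeps a sample mean for each file and cell. It explores a file whenever a connected user's cell holds at most $K(t)$ observations of that file. For $\alpha$-Hölder demands in dimension $D$, a polynomially growing $K(t)$ gives regret $O(T^{(2\alpha+D)/(3\alpha+D)}\log T)$.

The experiments in [1] use a smaller control function, because it performs better. It is
$$K(t)=\frac{t^{2\alpha/(3\alpha+2)}\log t}{7904},\qquad t\le 8760 .$$
Since $8760^{2/3}<425$, this is below one throughout, whatever the value of $\alpha$. The simulated algorithm therefore explores a file only in cells where it has never been observed. It is a greedy algorithm, and the guarantee of [1] does not cover it.

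For a single user per slot, such an algorithm is known to fail: one unlucky observation can exclude a file from a cell forever. A cache, however, serves a crowd. A file that one user's cell has written off may be stored because of the other users, and it is then observed in that cell again. This raises the question of whether the crowd can replace exploration altogether.

Let $U$ be the number of users per slot and $k$ the number of cells. We show that it can, when $U$ lies between a polylogarithmic size and $k$ divided by a polylogarithmic factor. We assume independent contexts with a density bounded above and below, and noisy Hölder demands. Our contributions are as follows:

- For every such instance, and $U$ in this range, we bound the regret of the greedy algorithm. The bound contains an additive polylogarithmic term per slot and cached file.
- For a fixed library and a sufficiently fine partition, we remove this term under a non-degeneracy condition. Up to an explicit polynomial crowd size, the regret is then $\tilde O(U^{D/(4\alpha+2D)}T^{(\alpha+D)/(2\alpha+D)})$, which no algorithm improves beyond logarithmic factors.
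- We prove that the regret can be linear for every fixed $U$, and also when $U$ exceeds $k$ by a polylogarithmic factor.

Section II discusses related work. Sections III and IV describe the model and the algorithm. Section V gives the regret bounds, and Section VI treats crowds that are too small or too large. Section VII concludes. The proofs are in the appendices.

## II. Related Work

**Table I. Comparison with related work.**

| | [1], [2] | [3], [4] | [5]–[7] | This work |
|---|---|---|---|---|
| Nonparametric demands | Yes | Yes | No | Yes |
| Many users per decision | Yes | No | No | Yes |
| Greedy after initialization | No | No | Yes | Yes |
| Horizon exponent, up to logarithms | $\frac{2\alpha+D}{3\alpha+D}$ | $\frac{\alpha+D}{2\alpha+D}$ | $\le\frac12$ | $\frac{\alpha+D}{2\alpha+D}$ |

We start with algorithms that explore. The control-function approach of [1] was carried over to edge service placement in [2]. With one context per round, confidence-based algorithms attain the optimal exponent $(\alpha+D)/(2\alpha+D)$ [3], [4].

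Next, we discuss greedy algorithms. They succeed in linear contextual bandits with diverse or perturbed contexts [5]–[7], where the true rewards vary enough with the context to make the learner try the relevant actions. They also do well when there are very many near-optimal arms [8]. In ordinary bandits they have linear regret [9]. The closest work is that of Slivkins, Xu and Zuo [10]. They show that greedy learning from one initial observation per context and arm fails on almost all instances of discretized Lipschitz contextual bandits. They suggest that its success requires both context diversity and a parametric model. Our result needs no parametric model and holds even if the context has no effect on the demands. What differs from [10] is that several contexts share a decision.

Estimation noise is used deliberately for exploration in subsampling [11] and bootstrapping [12]. It has also been observed to arise from regularized model fitting [13]. Here the estimator is deterministic, and the arriving users do the resampling.

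We use three ideas from earlier work. Deriving regret bounds from a probability of optimism is standard for Thompson sampling [14]. The negative bias of adaptively collected sample means is studied in [15]. Bounding a selection bias by the number of possible selections is in the spirit of [16]. Our main new step is a bound on this bias with a constant small enough to preserve optimism.

## III. System Model

### A. Caching Entity and Demands

We use the model of [1] without service differentiation and with independent arrivals. The cache stores $m$ out of $F>m$ files. In each slot $t=1,\dots,T$, it observes the contexts $x_{t,1},\dots,x_{t,U}\in[0,1]^D$ of $U$ users and selects a set $\mathcal C_t$ of $m$ files. It then observes each user's demand for each file in $\mathcal C_t$.

The contexts are i.i.d. over users and slots. Given the contexts, the demands are independent over users, files and slots, and take values in $[0,1]$. The law of a demand depends only on the file $f$ and the context $x$, and its mean is $\mu_f(x)$.

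### B. Formal Problem Formulation

Let $Y_{t,f}=\sum_{i=1}^U\mu_f(x_{t,i})$. The regret with respect to an oracle that knows the expected demands is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{|\mathcal C|=m}\sum_{f\in\mathcal C}Y_{t,f}-\sum_{f\in\mathcal C_t}Y_{t,f}\Big).$$
Throughout, $\ell=\log(FUT)$.

## IV. The Greedy Caching Algorithm

The algorithm G-CAC is m-CAC with $K(t)\equiv0$. It partitions $[0,1]^D$ into $k=h^D$ equal cubes, called cells. For each file $f$ and cell $p$, it stores the number of observations and their mean $\hat d_f(p)$. In slot $t$ it proceeds as follows.

1. Find the users' cells $p_1,\dots,p_U$. Call a file *unexplored* if it has no observation in at least one of them.
2. If at least $m$ files are unexplored, cache $m$ of them uniformly at random.
3. Otherwise, cache all unexplored files. Fill the remaining space with the files of largest score $S_f=\sum_i\hat d_f(p_i)$, breaking ties by a fixed rule.
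4. Update the counters and means of the cached files.

The following intuition guides the analysis. After a file has been cached $j$ times, each cell mean has an error of order $\sqrt{k/(jU)}$. A new crowd adds up $U$ randomly chosen errors, so the score fluctuates on the scale $\sqrt{k/j}$. The average error over all cells would, under non-adaptive sampling, shift the score by only about $\sqrt{U/j}$. For $U\ll k$, the score thus resembles a posterior sample with inflated variance.

The difficulty is that sampling is adaptive. A file tends to be cached when its overestimated cells are present. These are corrected, while the underestimated cells remain. The resulting bias can be as large as the fluctuations.

We show that the bias is nevertheless at most about $2/3$ of the largest fluctuation that occurs $j$ times in $T$ slots. The score is therefore optimistic with probability about $(j/T)^{4/9}$ or more. The regret analysis needs the probability $(j/T)^{1/2}$, and $4/9<1/2$.

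## V. Analysis of the Regret

**Assumption 1.** There are $L>0$ and $\alpha\in(0,1]$ with $|\mu_f(x)-\mu_f(y)|\le L\|x-y\|^\alpha$ for all $f,x,y$.

**Assumption 2.** The context density lies in $[1/\rho,\rho]$. Given its context, each demand has variance at least $\sigma^2>0$.

**Theorem 1 (Bound for all instances).** *Under Assumptions 1 and 2, there are constants $A,C$, depending only on $D,\alpha,L,\rho,\sigma$, with the following property. If*
$$\ell^A\le U\le k/\ell^A,\tag{1}$$
*then G-CAC satisfies*
$$R(T)\le C\ell^3\Big(Fk+F\sqrt{kT}+mT\sqrt U\,h^{-\alpha}+mT\Big).$$

The last term is linear in $T$, but per user and slot it is only $\tilde O(m/U)$. In the proof it arises from rare cells that are sampled far less than the others. The next assumption excludes such cells. Write $\operatorname{osc}(u)=\sup u-\inf u$.

**Assumption 3.** There is $\kappa\ge1$ such that each file $f$ has a function $\psi_f:[0,1]^D\to[-1,1]$ with
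$$\operatorname{Cov}\big(\psi_f(x),\,\mu_f(x)-\mu_g(x)\big)\ge\operatorname{osc}(\mu_f-\mu_g)/\kappa\quad\text{for all }g\ne f .$$

The assumption is invariant under rescaling the differences $\mu_f-\mu_g$. It holds with some finite $\kappa$ if, for each $f$, no convex combination of the nonconstant differences $\mu_f-\mu_g$ is constant. To see this, center these differences and take $\psi_f$ proportional to the point of least $L^2$ norm in their convex hull. In particular, it holds for:

- every instance with two files;
- every instance whose expected demands are linearly independent modulo constants;
- every instance in which the context is irrelevant.

**Theorem 2 (Bound without the linear term).** *Let Assumptions 1–3 hold and let $h\ge(UT)^{1/(2\alpha+D)}$. There are constants $A,C$, now depending also on $F$ and $\kappa$, such that under (1), G-CAC satisfies*
$$R(T)\le C\ell^3\big(k+\sqrt{kT}\big).$$

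Define $R^*=U^{D/(4\alpha+2D)}\,T^{(\alpha+D)/(2\alpha+D)}$.

**Corollary 1.** *Let Assumptions 1–3 hold, let $h=\lceil(UT)^{1/(2\alpha+D)}\rceil$, and fix $\gamma<\min\{2\alpha/D,\,D/(2\alpha)\}$. For a fixed library, all large $T$ and all $U\in[\ell^A,T^\gamma]$, G-CAC has regret at most $C\ell^3R^*$.*

Indeed, in this range (1) holds, $k\le T$, and $\sqrt{kT}\le CR^*$. For a fixed library, the bound of [1] is of order $UT^{(2\alpha+D)/(3\alpha+D)}\log T$. Corollary 1 has smaller exponents in both $U$ and $T$. The following benchmark, obtained from the usual construction with random bumps (cf. [3]), shows that they are optimal.

**Proposition 1.** *Let $\sigma\le1/4$ and let $\kappa$ exceed a constant depending on $D$. Every algorithm has regret at least $cR^*$ on some instance satisfying Assumptions 1–3, where $c=c(D,\alpha,L)>0$.*

## VI. Crowds That Are Too Small or Too Large

**Theorem 3 (Failure of G-CAC).** *Let $F=2$ and $m=1$, and let the contexts be uniform. The instances below satisfy Assumptions 1–3 with $L=3$, $\sigma=1/20$ and $\kappa=6$.*

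*(a) For every $U$, there are an instance and $c_U>0$ such that $R(T)\ge c_UT-k$ for all $T$ and all sufficiently large $k$.*

*(b) If $U\ge k\ell^3$, $T\ge3$, and $\ell$ exceeds an absolute constant, there is an instance with $R(T)\ge c\sqrt U\,T$. Here $c>0$ is an absolute constant.*

By (a), no fixed crowd size suffices for the partition of Corollary 1. By (b), the upper limit in (1) is sharp up to logarithmic factors. The context is irrelevant in the instance of (b). Greedy learning fails there because the partition is too coarse, although a finer one reveals nothing more about the demands.

## VII. Conclusion

Under Assumptions 1–3, a crowd of suitable size makes forced exploration unnecessary, and greedy caching attains the minimax regret up to logarithmic factors. The results are asymptotic, and we have not optimized the exponent $A$. They do not cover the bursty arrivals and the parameter values of the experiments in [1]. We leave open the smallest crowd size that suffices, and how much of the last term of Theorem 1 is necessary without Assumption 3.

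## Appendix A: Estimation Errors under Adaptive Sampling

**Conventions.** We may assume that $k\le UT$ and that $\ell$ exceeds any given constant. Otherwise the upper bounds follow from $R(T)\le mUT$.

We first fix $\varepsilon\in(0,10^{-4}]$ and then take $A$ large. Constants $c,C$ may depend on $\varepsilon$, and $o(1)$ refers to $\ell\to\infty$. *With high probability* (w.h.p.) means with failure probability at most $e^{-B\ell}$, for a constant $B$ as large as we need. This allows union bounds over files, cells, slots and observation counts. Failures contribute $O(1)$ to the regret.

Let $\pi_p\in[1/(\rho k),\rho/k]$ be the probability of cell $p$. For functions on cells, let $\langle u,v\rangle=\sum_p\pi_pu(p)v(p)$, with norm $\|\cdot\|$. We group the cells into boxes, called *blocks*, whose sides have between $\lceil\ell^{2/D}\rceil$ and $2\lceil\ell^{2/D}\rceil$ cells. Each block contains at least $\ell^2$ cells. A bar denotes the $\pi$-average over a block. Histories record the users' cells, but not their exact contexts.

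For one file, let $\theta(p)$ and $\sigma_p^2$ be the mean and variance of a demand given the cell. Put $\Sigma=\sum_p\sigma_p^2\in[\sigma^2k,k]$. The *noise* of an observation in cell $p$ is $\eta=d-\theta(p)$, where $d$ is the demand. Let $N_p$ be the number of observations in $p$, and $W_p$ the sum of their noises. When the file has been cached $j$ times, define
$$n=jU,\qquad\nu=n/k,\qquad s_j=\sqrt{\Sigma/j},\qquad N_*=\max\{1,\nu/\ell^3\},$$
$$z(p)=\frac{W_p}{n\pi_p},\qquad\delta(p)=\frac{W_p}{\max\{N_p,N_*\}}.$$
A cell is *starved* if $N_p<N_*$. In all other cells, $\delta=\hat d-\theta$.

**Lemma 1.** *Let $t_0=\lceil C_0Fk\ell/(mU)\rceil$ for a large constant $C_0$, and suppose $t_0<T$. W.h.p., by the end of slot $t_0$, every file has been observed in every cell and has been cached at least $j_0:=k\log U/(5\rho U)$ times.*

*Proof.* In each slot, cell $p$ occurs with probability at least $U\pi_p/2$. A file not yet observed in $p$ is then cached with probability at least $m/F$. This gives the first claim.

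Cell counts are negatively associated [17]. Hence $\lfloor j_0\rfloor$ given slots cover all cells with probability at most
$$\prod_p\big(1-(1-\pi_p)^{j_0U}\big)\le\exp(-kU^{-2/5}).$$
There are at most $\exp(k\ell^2/U)$ such sets of slots, so w.h.p. none of them covers all cells. ∎

The regret up to slot $t_0$ is at most $CFk\ell$, so we may assume $t_0<T$. From now on $j\ge j_0$. Thus $\nu\ge(A/5\rho)\log\ell$, and $e^{-c\nu}$ is below any required power of $1/\ell$.

**Lemma 2.** *W.h.p., the following hold for every file and every $j\ge j_0$ that it reaches.*

*(a) After any number of observations, $|W_p|\le C\sqrt{\ell N_p}$ in every cell. The same holds for block totals.*

*(b) After $r\le n$ observations, $\sum_pW_p^2/\pi_p=\Sigma\,(r+o(n))$. In particular, $\|z\|^2=(1+o(1))s_j^2/U\asymp1/\nu$.*

*(c) For any fixed function $\varphi$ with $|\varphi|\le1$, $\langle\varphi,z\rangle=o(\|z\|)$. For files $f\ne g$, $\langle z_f,z_g\rangle=o(\|z_f\|\|z_g\|)$.*

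*Proof.* In each slot, reveal the cells and the decision first, and then the demands user by user. The noises are bounded martingale differences. Azuma's inequality gives (a). It also gives $|\langle\varphi,z\rangle|\le C\sqrt{\ell/n}=o(\|z\|)$ once (b) is proved.

W.h.p., no slot has more than $C\ell$ users in one cell. By (a), $|W_p|\le C\ell\sqrt j$ during the first $n$ observations. An observation in cell $P$ increases $\sum_pW_p^2/\pi_p$ by
$$\sigma_P^2/\pi_P+(2W_P\eta+\eta^2-\sigma_P^2)/\pi_P .$$
The second terms are martingale differences bounded by $Ck\ell\sqrt j$. By Azuma's inequality, stopped when this bound fails, their partial sums are $O(kn\ell^{3/2}/\sqrt U)=o(kn)$.

By Hoeffding's inequality, the first terms sum to $U\Sigma+O(k\sqrt{U\ell})$ in every slot, whether or not the file is cached. An incomplete slot contributes $O(kU)=o(kn)$. This proves (b).

For two files, the increments of $\sum_pW_{f,p}W_{g,p}/\pi_p$ have three parts. The parts $W_{f,P}\eta_g/\pi_P$ and $W_{g,P}\eta_f/\pi_P$ sum to $O(k\sqrt{n_fn_g}\,\ell^{3/2}/\sqrt U)$ by the same argument. The part $\eta_f\eta_g/\pi_P$ occurs at most $\min\{n_f,n_g\}$ times. It is $O(k)$, and its conditional mean is $O(kh^{-2\alpha})$ by Assumption 1. The total is $o(k\sqrt{n_fn_g})$, which proves (c). ∎

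**Lemma 3.** *W.h.p., the following holds for every set of $j\ge j_0$ slots and every $r\le n$. Let $\mathcal B$ be the set of cells whose count among the first $r$ users of these slots differs from $r\pi_p$ by more than $\varepsilon n\pi_p$. Then*
$$\pi(\mathcal B)\le C(e^{-c\nu}+\ell/U)\le\ell^{-20},$$
*and at most $\ell^{-20}n$ of these users lie in $\mathcal B$.*

*Proof.* Apply Bernstein's inequality and a union bound over the at most $T^j$ sets of slots and over all sets $S$ of $b$ cells. The number $N(S)$ of these users in $S$ then satisfies
$$|N(S)-r\pi(S)|\le\tfrac\varepsilon2n\pi(S)+C\big(b\log(ek/b)+j\ell\big).$$
Take for $S$ the oversampled or the undersampled part of $\mathcal B$. We obtain $c\nu b\le b\log(ek/b)+j\ell$, and hence $b/k\le C(e^{-c\nu}+\ell/U)$. Substituting back gives $N(S)/n\le C\ell(e^{-c\nu}+\ell/U)$. Both bounds are small enough for large $A$. ∎

Lemmas 2 and 3 imply
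$$\|\delta\|_\infty\le C\ell^2\nu^{-1/2},\qquad\|\delta-z\|\le2\varepsilon\|z\|,\qquad\pi(\text{starved cells})\le C\ell/U.\tag{2}$$
The first bound follows from Lemma 2(a). For the second, $|\delta-z|\le\frac{\varepsilon}{1-\varepsilon}|z|$ outside $\mathcal B$. On $\mathcal B$, the squared norms of $\delta$ and $z$ are $O(\ell^{-16}/\nu)$ and $O(\ell^{-19}/\nu)$. For the third, after $t_0$ starved cells exist only if $\nu>\ell^3$, and they then lie in $\mathcal B$.

The next lemma is the central estimate. Put $\lambda_j=\sqrt{2\log(eT/j)}$.

**Lemma 4 (Selection bias).** *W.h.p., for every file and every $j\ge j_0$ that it reaches,*
$$U|\langle1,\delta\rangle|\le(0.68\lambda_j+4)s_j .$$

*Proof.* Fix $j$ and write $\lambda=\lambda_j$. Define
$$\Gamma(N)=1/\max\{N,N_*\},\qquad\phi_{p,r}(N)=\mathbb E\,\Gamma(N+Z),\qquad Z\sim\mathrm{Bin}(n-r,\pi_p).$$
Let the $r$-th observation have cell $P_r$ and noise $\eta_r$. A superscript $r$ denotes the state after it. Put
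$$V_r=\sum_p\pi_pW_p^r\,\phi_{p,r}(N_p^r).$$
Then $V_0=0$ and $V_n=\langle1,\delta\rangle$. The identity $\phi_{p,r-1}(N)=\pi_p\phi_{p,r}(N+1)+(1-\pi_p)\phi_{p,r}(N)$ gives
$$V_r-V_{r-1}=\pi_{P_r}\phi_{P_r,r}(N^r_{P_r})\,\eta_r-\zeta_r,\tag{3}$$
where $\zeta_r=a_r(P_r)-\langle1,a_r\rangle$ and
$$a_r(p)=\pi_pW_p^{r-1}\big[\phi_{p,r}(N_p^{r-1})-\phi_{p,r}(N_p^{r-1}+1)\big].$$

*Noise terms.* The coefficient of $\eta_r$ in (3) is at most $C\ell^3/n$. By Azuma's inequality, these terms contribute $O(\ell^{7/2}\sqrt{U/j})=o(s_j)$ to $UV_n$. Here we use $U\le k/\ell^A$.

*Size of $a_r$.* We claim that
$$\|a_r\|_\infty\le C\ell^5\sqrt{k/n^3},\qquad\|a_r\|^2\le\Sigma n^{-3}(r/n+15\varepsilon).\tag{4}$$
The first bound follows from $0\le\Gamma(N)-\Gamma(N+1)\le\Gamma(N)^2$ and Lemma 2(a).

Now let $p$ lie outside the set $\mathcal B$ of Lemma 3 for $r-1$ observations. Then $N_p^{r-1}+Z\ge(1-3\varepsilon)n\pi_p$, except with probability $e^{-c\nu}$. The bracket in $a_r(p)$ is therefore at most $(1+7\varepsilon)(n\pi_p)^{-2}$. Consequently,
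$$\|a_r\|^2\le(1+7\varepsilon)^2n^{-4}\sum_p(W_p^{r-1})^2/\pi_p+C\ell^{-10}k/n^3 .$$
Lemma 2(b) gives the second bound in (4).

*Selection of slots.* Consider any slot $t$ before which the file has been cached $u-1<j$ times. Let $X_t$ be the sum of the $U$ terms $\zeta_r$ that the slot would contribute if the file were cached, divided by
$$\sqrt{v_u},\qquad v_u=U\Sigma n^{-3}(u/j+15\varepsilon).$$
In this definition, replace $a_r$ by zero whenever (4) fails. W.h.p. this changes none of the actual terms. In all other slots, set $X_t=0$.

Reveal the users of slot $t$ one at a time, each with cell and demand, without conditioning on the decision. The terms of $X_t$ are then martingale differences. Their total conditional variance is at most one, and each is $O(\ell^5/\sqrt U)=o(1/\lambda)$. Thus
$$\mathbb E[e^{\pm\lambda X_t}\mid\text{past}]\le e^{(1+\varepsilon)\lambda^2/2}.$$
It follows that the product
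$$\prod_{t\le T}\Big(1+\frac jT\,e^{\pm\lambda X_t-(1+\varepsilon)\lambda^2/2}\Big)$$
has expectation at most $e^j$. Since $j\ge j_0\gg\ell$, it is w.h.p. at most $e^{2j}$. Using $j/T\ge e^{-\lambda^2/2}$ and $\lambda\ge1$, we obtain
$$\sum_{t\le T}\big(\pm X_t-(1+\varepsilon)\lambda\big)_+\le2j .$$

Finally, $U\sqrt{v_u}=(s_j/j)\sqrt{u/j+15\varepsilon}$. Whichever $j$ slots the algorithm selects, we therefore have
$$U\Big|\sum_{r\le n}\zeta_r\Big|\le(1+\varepsilon)\lambda s_j\cdot\frac1j\sum_{u=1}^j\sqrt{\frac uj+15\varepsilon}+3s_j\le(0.68\lambda+3)s_j .$$
The last step uses $\int_0^1\sqrt x\,dx=2/3$ and $\varepsilon\le10^{-4}$. ∎

Call the history before a slot $t>t_0$ *regular* if Lemmas 1, 2 and 4 and the bounds (2) hold up to that time. For the crowd of slot $t$, let $\xi=\sum_i\delta(p_i)$.

We use Kolmogorov's lower exponential inequality [18, Thm. 5.2.2]. There are absolute constants $x_0\ge6$ and $\beta_0>0$ with the following property. Let independent centered variables have total variance $\varsigma^2$ and be bounded by $b\varsigma$. If $x\ge x_0$ and $xb\le\beta_0$, their sum exceeds $x\varsigma$ with probability at least $\exp(-1.01x^2/2)$.

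**Lemma 5 (Optimism).** *Condition on a regular history in which a file has been cached $j$ times. Then $|\xi|\le C\sqrt\ell\,s_j$ w.h.p. Moreover, every event $\mathcal A$ determined by the current users' blocks satisfies*
$$\mathbb P(\mathcal A)\le2j/T+C\sqrt{T/j}\;\mathbb P(\mathcal A\cap\{\xi\ge s_j\}).$$

*Proof.* Write $s=s_j$ and $\lambda=\lambda_j$. By (2), the terms of $\xi$ are $O(\ell^2s/\sqrt U)$, and $\operatorname{Var}\xi\le2s^2$. Bernstein's inequality and Lemma 4 give the first claim.

Each block has probability at least $\ell^2/(\rho k)$. Lemma 2(a) thus gives $\|\bar z\|^2\le C/(\ell\nu)=o(\|z\|^2)$. By (2),
$$\|\bar\delta\|\le3\varepsilon\|z\|,\qquad\|\delta-\bar\delta\|\ge(1-3\varepsilon)\|z\|.$$

The sum $\sum_i\bar\delta(p_i)$ is determined by the blocks. Its mean is $U\langle1,\delta\rangle$ and its variance is at most $10\varepsilon^2s^2$. By Bernstein's inequality, it falls more than $4\varepsilon\lambda s$ below its mean with probability at most $e^{-\lambda^2/2}\le j/T$. Otherwise, by Lemma 4, it is at least $-(0.685\lambda+4)s$.

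Given the blocks, the terms $(\delta-\bar\delta)(p_i)$ are independent and centered. Their total conditional variance $\varsigma^2$ is a sum of $U$ i.i.d. terms of size $O(\ell^4s^2/U)$, with expectation $U\|\delta-\bar\delta\|^2$. By Hoeffding's inequality, $\varsigma\ge0.99s$ except with probability $1/T$.

Fix blocks outside these two exceptional events, and take $x=0.7\lambda+x_0$. Then $x\varsigma\ge(0.685\lambda+5)s$. Kolmogorov's inequality gives
$$\mathbb P(\xi\ge s\mid\text{blocks})\ge e^{-1.01(0.7\lambda+x_0)^2/2}\ge c\,e^{-\lambda^2/4}\ge c'\sqrt{j/T},$$
because $1.01\cdot0.49<1/2$. Integrating over $\mathcal A$ proves the claim. ∎

## Appendix B: Proof of Theorem 1

Consider a slot $t>t_0$ and drop the index $t$. Let $\bar Y_f=\sum_i\bar\theta_f(p_i)$. Let $\bar{\mathcal C}$ consist of the $m$ files with largest $\bar Y_f$, with ties broken by index. This set depends only on the users' blocks.

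The terms of $Y_f-\bar Y_f$ and of $\sum_i\theta_f(p_i)-\bar Y_f$ are independent, centered and $O(\ell^2h^{-\alpha})$. By (2), w.h.p. at most $C\ell$ users lie in cells that are starved for $f$. Hence w.h.p., for all $f$,
$$|Y_f-\bar Y_f|\le\Delta,\qquad|S_f-\bar Y_f-\xi_f|\le\Delta,\qquad\Delta:=C\ell^{5/2}\sqrt U\,h^{-\alpha}+C\ell.\tag{5}$$
The term $C\ell$ is due only to starved cells. Since $\mathcal C$ maximizes the total score, the regret of the slot is at most
$$\sum_{f\in\bar{\mathcal C}}|\xi_f|+\sum_{g\in\mathcal C}|\xi_g|+4m\Delta.\tag{6}$$

By Lemma 5, $|\xi_g|\le C\sqrt{\ell k/j_g}$. The counts $j_g$ sum to at most $mT$. The second sum in (6) therefore totals at most $C\sqrt{\ell kFmT}$ over all slots.

For the first sum, let $J\le T$ be a power of two. Let $\mathcal P_J$ be the set of pairs $(t,f)$ with a regular history, $f\in\bar{\mathcal C}_t$ and $J\le j_f<2J$. Put $\underline s=\sigma\sqrt{k/(2J)}$. If $\underline s\le4\Delta$, then each pair has $|\xi_f|\le C\sqrt\ell\,\Delta$. All such pairs together contribute at most $CmT\sqrt\ell\,\Delta$.

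Now suppose $\underline s>4\Delta$. Call a pair *lucky* if $\xi_f\ge s_{j_f}$. At most $FJ$ lucky pairs have $f\in\mathcal C_t$. To count the others, match $\bar{\mathcal C}_t\setminus\mathcal C_t$ bijectively with $\mathcal C_t\setminus\bar{\mathcal C}_t$. If $f$ is lucky and matched with $g$, then $S_g\ge S_f$ and $\bar Y_g\le\bar Y_f$. By (5),
$$\xi_g\ge\xi_f-2\Delta\ge\underline s/2 ,$$
which forces $j_g\le C\ell J$. Each file $g$ is cached at most $C\ell J$ times in this state. Thus w.h.p. there are at most $CF\ell J$ lucky pairs.

Apply Lemma 5 with $\mathcal A=\{f\in\bar{\mathcal C}_t\}$, and sum over $t$ and $f$. This gives
$$\mathbb E|\mathcal P_J|\le4FJ+C\sqrt{T/J}\cdot F\ell J\le CF\ell\sqrt{JT}.$$
Each pair contributes at most $C\sqrt{\ell k/J}$, and there are $O(\ell)$ values of $J$. Altogether,
$$R(T)\le C\big(Fk\ell+F\ell^{5/2}\sqrt{kT}+mT\sqrt\ell\,\Delta\big).\tag{7}$$
This proves Theorem 1. ∎

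## Appendix C: Proof of Theorem 2

Constants may now depend on $F$ and $\kappa$. The condition on $h$ gives $h^{-\alpha}\le\sqrt{k/(UT)}$. By (5) and (7), it suffices to show that w.h.p. no cell is starved after $t_0$. The next lemma shows that no single user can keep a file out of the cache.

**Lemma 6.** *Condition on a regular history in which no cell is starved for any file. For every file $f$, user $i$ and cell $p$,*
$$\mathbb P(f\in\mathcal C_t)\le2\,\mathbb P(f\in\mathcal C_t\mid p_i=p)+e^{-B\ell}.$$

*Proof.* For $g\ne f$, put
$$G_g=\hat d_f-\hat d_g,\quad\omega_g=\operatorname{osc}(\mu_f-\mu_g),\quad\tau_g=\|z_f\|+\|z_g\|,\quad b_g=\omega_g+\tau_g.$$
For every file $g$, let $u_g=\delta_g/\|z_g\|$. Then
$$G_g=\theta_f-\theta_g+\|z_f\|u_f-\|z_g\|u_g,$$
and $\operatorname{osc}(G_g)\le C\ell^2b_g$ by (2). Covariances below are taken under $\pi$.

*A direction that favors $f$.* Let $\psi$ be the cell average of $\psi_f$. Lemma 2(b) gives $h^{-\alpha}\le2\|z_f\|/\sigma$. Assumptions 1 and 3 therefore yield
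$$\operatorname{Cov}(\psi,\theta_f-\theta_g)\ge\omega_g/\kappa-C_1\tau_g,$$
where $C_1$ depends only on $L,D,\sigma$. By Lemma 2(c) and (2), for all files $a,a'$,
$$|\operatorname{Cov}(u_a,u_{a'})-\mathbf 1_{a=a'}|\le5\varepsilon,\quad|\operatorname{Cov}(u_a,\psi)|\le3\varepsilon,\quad|\operatorname{Cov}(u_a,\theta_f-\theta_g)|\le3\varepsilon\omega_g.$$
Set $H=C_1+1$, choose $\varepsilon\le1/(16HF\kappa)$, and define $\Psi=\psi+H(u_f-\sum_{g\ne f}u_g)$. Then
$$\operatorname{Cov}(\Psi,G_g)\ge\omega_g/\kappa+\tau_g-8HF\varepsilon b_g\ge b_g/(2\kappa).$$
Since $\|\Psi\|_\infty\le C\ell^2$, centering and rescaling $\Psi$ gives a function $\chi$ with
$$|\chi|\le1,\qquad\langle1,\chi\rangle=0,\qquad\langle\chi,G_g\rangle\ge c\ell^{-2}b_g\quad\text{for all }g\ne f.$$

*Coupling.* Draw a crowd and modify it as follows. Move user $i$ to cell $p$. Independently for each other user, with probability $\beta=\ell^{10}/U$, redraw the cell from $(1+\chi)\pi$.

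The redraws change $S_f-S_g$ by at least $c\ell^8b_g$ in expectation. By Bernstein's inequality, the deviation from the expectation is w.h.p. at most $C\ell^{15/2}b_g$. Moving user $i$ changes $S_f-S_g$ by at most $C\ell^2b_g$. Hence w.h.p. all these differences increase strictly. If $f$ is cached for the original crowd, it is then also cached for the modified one.

In the modified crowd, the other users are i.i.d. with law $(1+\beta\chi)\pi$. Under that law, their likelihood ratio with respect to $\pi^{U-1}$ is w.h.p. at most
$$\exp\Big(\beta\sum_{i'\ne i}\chi(p_{i'})\Big)\le\exp\big(\beta^2U+C\beta\sqrt{U\ell}\big)\le2 .$$
The lemma follows. ∎

Let $t_1$ be the first slot after $t_0$ whose history is irregular or has a starved cell. For $t\le t_1$, let
$$Q=\sum_{t_0<t'<t}\mathbb P(f\in\mathcal C_{t'}\mid\text{past}).$$
Chernoff's bound for adapted variables gives, w.h.p., $j_f\le t_0+2Q+C\ell$.

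By Lemma 6, the increment of $N_{f,p}$ in slot $t'$ has conditional mean at least
$$\tfrac12U\pi_p\big(\mathbb P(f\in\mathcal C_{t'}\mid\text{past})-e^{-B\ell}\big).$$
Truncating the increments at $C\ell$ changes these means negligibly. Chernoff's bound then gives, w.h.p.,
$$N_{f,p}\ge\tfrac14U\pi_pQ-C\ell^2\ge c\nu_f-C\ell^2 .$$
If $\nu_f>\ell^3$, this exceeds $N_*$. If $\nu_f\le\ell^3$, then $N_*=1\le N_{f,p}$. So the history before $t_1$ has no starved cell. Since all histories are regular w.h.p., we have $t_1>T$ w.h.p. ∎

## Appendix D: Proof of Theorem 3

**(a)** Let $\Delta=1/(100U)$. The demand for file 2 is uniform on $\{0.9,1\}$. The demand for file 1 is Bernoulli$(0.95+\Delta)$ with probability $a(x)$, and uniform on $\{0.2,0.3\}$ otherwise. Here $a$ is $0$ for $x_1\le1/3$, is $1$ for $x_1\ge2/3$, and is linear in between. Assumption 3 holds with $\psi_1=a=-\psi_2$.

Call cells inside the two outer regions *left* and *right*. For $h\ge12$, each kind has total probability at least $1/4$. Put $G=\hat d_1-\hat d_2$. Where it is defined, $G\le0.1$, and $G\in[-0.8,-0.6]$ on left cells. Call a slot *forced* if some file is unexplored. There are at most $2k$ forced slots.

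Call a position $(t,i)$ *risky* if one of the other $U-1$ users lies in a cell lacking an observation of some file, or if their values of $G$ sum to at least $0.9$. Given the past, this event is independent of user $i$'s cell.

*The expected number of risky positions is at most $C_Uk$.* At most $2kU$ positions are of the first kind. In the second kind, some other user has $G>3\Delta$. That user's cell is *high*, meaning $\hat d_1>\theta_1+\Delta$, or *low*, meaning $\hat d_2<\theta_2-\Delta$.

By Hoeffding's inequality, the expected number of slots that observe file 1 in a high cell is at most $k\sum_{r\ge1}e^{-2r\Delta^2}\le k/\Delta^2$. The same holds for file 2 and low cells. We treat the two cases in turn.

- At a risky position involving a high cell, user $i$ lies in a left cell with probability at least $1/4$. The slot is then forced or caches file 1. The expected number of such positions is thus at most $4U(2k+k/\Delta^2)$.
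- If $U\ge2$ and a user lies in a low cell, all others lie in left cells with probability at least $4^{-U}$. The slot is then forced or caches file 2. The expected number of slots containing a low cell is thus at most $4^UU(2k+k/\Delta^2)$.

For $U=1$ there are no risky positions. This proves the claim.

*Many cells stay stuck.* Draw in advance the first observation of file 1 in each right cell. Call the cell a *candidate* if this observation is zero, which has probability at least $0.04$. A candidate *survives* until it first occurs at a risky position. While it survives, it receives no second observation of file 1. Once it has been observed for both files, it therefore has $G\le-0.9$.

Let $M_t$ be the number of survivors before slot $t$. If $d\le U$ of them are lost in the slot, then $\log(M_t+1)$ decreases by at most $dU/M_t$. The conditional mean of $d$ is at most $M_t/k$ times the expected number of risky positions in the slot. Hence, for all $t$,
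$$\mathbb E\log(M_t+1)\ge\mathbb E\log(M_1+1)-UC_U\ge\log k-C_U' .$$
By Jensen's inequality, for large $k$, all $U$ users lie in surviving cells with probability at least $c_U'>0$. Unless the slot is forced, file 2 is then cached, at a loss of $U\Delta=0.01$. Thus $R(T)\ge0.01(c_U'T-2k)$.

**(b)** Let the demands be Bernoulli with means $1/2+U^{-1/2}$ and $1/2$, regardless of the context. W.h.p., every slot has between $U/(2k)$ and $2U/k$ users in every cell. The first two slots then explore the two files. Consider the auxiliary policy that caches file 2 from slot 3 on. Let $D_f$ be the average of $\hat d_f-\theta_f$ over the cells.

Condition on all users' cells. Then $D_1$ is a sum of $U$ independent noises with weights in $[1/(2U),2/U]$. By the Berry–Esseen theorem, $D_1\le-6/\sqrt U$ with probability at least $c$.

After $j$ slots with file 2, Hoeffding's inequality gives $\mathbb P(D_2\le-2/\sqrt U)\le e^{-2j}$. So with probability at least $1/2$, independently of $D_1$, this never happens.

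Finally, w.h.p. all cell errors are $O(\sqrt{k\ell/U})$. Applying Hoeffding's inequality to each new crowd shows that w.h.p. each score is within $C\ell\sqrt k\le\sqrt U$ of $U(\mu_f+D_f)$.

Thus, with probability at least $c/3$, every slot $t\ge3$ has
$$S_1\le U/2-4\sqrt U<U/2-3\sqrt U\le S_2 .$$
On this event G-CAC coincides with the auxiliary policy and loses $\sqrt U$ in each such slot. ∎

## Appendix E: Proof of Proposition 1

Take uniform contexts, Bernoulli demands and $h=\lceil(UT)^{1/(2\alpha+D)}\rceil$. Fix a nonzero 1-Lipschitz function $\varphi:[0,1]^D\to[-1,1]$ that has mean zero and vanishes on the boundary. Let $\varphi_p$ be its copy rescaled to cell $p$. For independent uniform signs $\omega_p$ and $\beta=c_0h^{-\alpha}$, set
$$\mu_1=\tfrac12+\beta\sum_p\omega_p\varphi_p,\qquad\mu_2=\tfrac12 .$$
Give $m-1$ further files the mean $3/4$, and the rest the mean $1/4$. For small $c_0$, the assumptions hold with $\psi_f=\pm\sum_p\omega_p\varphi_p$. It is optimal to keep the $m-1$ files, so the problem reduces to choosing between files 1 and 2.

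Give the learner all past demands. Their mutual information with $\omega_p$ is at most $C\beta^2UT/k\le Cc_0^2$. By Pinsker's inequality, the posterior mean $b_p$ of $\omega_p$ satisfies $\mathbb Eb_p^2\le Cc_0^2$.

In a given slot, let $y_p=\sum_i\varphi_p(x_{t,i})$. The $y_p$ are centered, uncorrelated and independent of the past. The expected regret of the slot is at least
$$\frac\beta2\Big(\mathbb E\Big|\sum_p\omega_py_p\Big|-\mathbb E\Big|\sum_pb_py_p\Big|\Big).$$
Comparing second and fourth moments shows that the first expectation is at least $c\sqrt U$. The second is at most $Cc_0\sqrt U$ by the Cauchy–Schwarz inequality. For small $c_0$, we get $R(T)\ge c\beta\sqrt U\,T\ge c'R^*$. ∎
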